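# Bounded Regret for the AoI-Energy Tradeoff under a Hard Energy Budget and Unknown Channel Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a status update system that must run for $T$ slots on a battery of size $B$, over channels with unknown success probabilities. Ages are capped, the system is never reset, and idle slots may carry free pilot signals. Regret is measured against the exact optimal policy that knows the channel statistics and has the same battery. For any number of sources and channels sharing one battery, we give an algorithm that never overdraws it and whose regret is bounded by an instance-dependent constant. The bound holds for all $T$ and all budgets that force a fixed positive fraction of idle slots, with no uniqueness or non-degeneracy condition. For one always-fresh source, one channel and a strictly increasing age penalty, no pilots are needed, and the bound is uniform over all budgets and all success probabilities above a fixed positive level. The worst-case regret is then $O(1)$, although it can be $\Omega(\sqrt T)$ when the budget is replaced by a price on energy. Both results rest on a formula for the optimal cost that is exact up to an additive constant. The first result extends to several batteries when the associated linear programs have unique solutions.

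## 1 Introduction

A battery-powered sensor keeps a remote monitor up to date by spending energy that it cannot replace. If it transmits too often, it falls silent before its mission ends. If it transmits too rarely, it leaves energy unused while the monitor works with stale data. The right pace depends on the reliability of the channels, which is seldom known at deployment. This paper asks how much that ignorance must cost.

We measure staleness by the Age of Information (AoI) [8]; see [15] for a survey. For known statistics and a constraint on the *average* transmission rate, Ceran, Gündüz and György [4] showed that a randomized threshold policy is optimal for a single source with standard ARQ. They also proposed a reinforcement learning method for unknown channels and evaluated it numerically.

Regret guarantees for AoI begin with the logarithmic bounds of [6] for channel selection. Atay, Kadota and Modiano [3], following an idea from queueing [11], obtained bounded regret by probing the channels while the system is empty. They assume access to the optimal source scheduler and have no energy limit. Tang et al. [12] learn an age-optimal sampler under unknown delays, with an average optimality gap of order $\log k/k$ after $k$ samples. Abd-Elmagid, Shi, Ekici and Shroff [1] observed that saving energy creates idle slots, which can carry pilots. They report $O(1)$ regret for one source in an episodic model, and leave multiple sources and random arrivals open. In their formulation energy has a price, and its total consumption is not limited.

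A hard budget changes the problem. The remaining energy becomes part of the state, and the optimal policy depends on the remaining time. The difficult, or *degenerate*, budgets lie near the corners of the piecewise linear AoI-energy tradeoff curve. There even the optimal policy can lose order $\sqrt T$ against the long-run optimum, so a constant regret bound needs a finer benchmark.

General algorithms for constrained Markov decision processes (MDPs) guarantee regret and constraint violation of order $\sqrt T$, up to logarithmic factors; see [16] and its references. Constant regret at degenerate budgets is known for allocation and pricing problems with independent arrivals [2, 13], where the inventory is the only controlled state. With a controlled Markov state, Chen [5] proves constant regret for re-solving under regularity assumptions, and $O(\sqrt T)$ regret at a unique degenerate optimum. Yan, Wang and Ying [14] use a Gaussian correction for degenerate restless bandits with known dynamics, under a uniqueness assumption.

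*Contributions.* We work with capped ages and the free pilots of [1], without resets, and enforce the budget on every sample path.

1. For one battery, we determine the optimal cost up to an additive constant, uniformly in $T$ and $B$ (Theorem 1). Its $\sqrt T$ term is set by the *least energy variance* among the policies that are optimal at a corner.
2. For any number of sources and channels sharing that battery, with known arrival rates, we achieve bounded regret uniformly over $T$ and $B\le(1-\varepsilon_0)T$ (Theorem 2). Degenerate budgets and ties between policies are allowed.
3. For the source of [1] with one channel, the bound depends only on the age penalty and a lower bound on the success probability (Theorem 3). With a price in place of the budget, the worst-case regret can be $\Omega(\sqrt T)$ (Proposition 1). In this sense the hard constraint makes learning easier.
4. For several batteries, we extend Theorem 2 under a uniqueness condition that still allows degenerate budgets (Theorem 4).

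Our scheduling rules adapt the budget-ratio policy of [2] and the largest-score rule of [13], and our potential argument is a Bellman inequality in the sense of [13]. The main new ingredients are a Gaussian lower bound that holds for every budget-respecting policy, and a relaxation in which actions can be reordered. To our knowledge, these are the first bounded-regret guarantees for AoI under a hard energy budget.

## 2 System Model and Problem Statement

### 2.1 Network Model

There are $N$ sources and $C$ channels. An attempt on link $(n,i)$, from source $n$ over channel $i$, succeeds independently with unknown probability $\mu_{ni}$ and uses a known energy $e_{ni}\ge1$. In each slot the scheduler either transmits on one link and observes the outcome, or idles. An idle slot may carry a pilot on one link. The pilot uses no energy, changes no age, and reveals an independent sample of that link.

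In each slot, source $n$ independently generates an update with known probability $\nu_n\in(0,1]$. It stores only its newest update. Let $W_n$ be the age of this update and $A_n$ the AoI at the destination, both capped at $M$. After a delivery from source $n$, $A_n$ becomes $\min\{W_n+1,M\}$. Otherwise it becomes $\min\{A_n+1,M\}$. The network of [1] has $N=1$, $\nu_1=1$ and equal energies.

*State and action spaces.* The state is $s=(A_n,W_n)_{n\le N}$. An action $a$ is a link or the idle action $0$, and $e(a)$ is its energy. The cost $c(s,a)$ is any known function, such as a weighted sum of the ages. We write $Pf(s,a)=\mathbb E[f(s')\mid s,a]$, where $s'$ is the next state.

Except in Section 4.2, we assume $0<\mu_{ni}<1$. The support of the transition law then does not depend on $\mu$. Let $s^\circ$ be the state with $A_n=M$ and $W_n=0$ for all $n$. From any state and under any policy, $s^\circ$ is reached within $M$ slots with probability at least $(1-\max\mu_{ni})^M\prod_n\nu_n$. The period between consecutive visits to $s^\circ$ is a *cycle*. Given the past, its length has a geometric tail, uniformly over policies.

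### 2.2 Problem Statement

A policy may be randomized and history-dependent. It is *feasible* if $\sum_{t\le T}e(a_t)\le B$ on every sample path. Let $\mathrm{OPT}(T,B)$ be the least expected total cost of a feasible policy that knows $\mu$. The regret of a feasible learning algorithm, started from the same state, is
$$R(T,B)=\mathbb E\sum_{t=1}^T c(s_t,a_t)-\mathrm{OPT}(T,B).$$

In slot $t$, we write $\tau=T-t+1$ for the remaining time and $b$ for the remaining energy. The letter $K$ denotes positive constants that may change from line to line. They never depend on $T$ or $B$.

## 3 The Case of Known Channel Statistics

Let $\Pi$ be the finite set of stationary deterministic policies, which ignore the budget. Each $\pi\in\Pi$ has one recurrent class $\mathcal R_\pi$, and $s^\circ\in\mathcal R_\pi$. Let $\rho_\pi$ be its average cost, $\beta_\pi$ its average energy, and $\sigma_\pi^2=\lim_T T^{-1}\mathrm{Var}\sum_{t\le T}e(a_t)$.

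The function $g(\lambda)=\min_\pi(\rho_\pi+\lambda\beta_\pi)$, for $\lambda\ge0$, is concave and piecewise linear. Let $\lambda_1>\dots>\lambda_m$ be its positive breakpoints, and put $\lambda_0=\infty$ and $\lambda_{m+1}=0$. Its slope on $(\lambda_{j+1},\lambda_j)$ is denoted by $\beta_j$, so that $0=\beta_0<\dots<\beta_m$.

A policy is *at corner $j$* if it attains the minimum throughout this interval. It is *efficient* if it also has the least variance among the policies at that corner. Call this variance $\sigma_j^2$. With $g_j=g(\lambda_j)$ and $d_j=\lambda_j-\lambda_{j+1}$, we have
$$g_j-g_{j+1}=d_j\beta_j,\qquad 1\le j\le m.\tag{1}$$

Let $\psi(r,x)=\mathbb E(x+\sqrt r\,Z)^+$ for a standard normal $Z$. This function is 1-Lipschitz in $x$, and
$$|\psi(r,x)-\psi(r',x)|\le\sqrt{|r-r'|},\qquad 0\le\psi(r,x)-x^+\le\sqrt r\,e^{-x^2/2r}.\tag{2}$$
Define
$$J(T,B)=Tg_1-\lambda_1B+\sum_{j=1}^m d_j\,\psi(\sigma_j^2T,\;B-\beta_jT).$$

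**Theorem 1.** *For every instance of the model with $0<\mu_{ni}<1$, there is a constant $K$ such that $|\mathrm{OPT}(T,B)-J(T,B)|\le K$ for all $T\ge1$ and $B\ge0$.*

**Remark 1.** Replacing $\psi(r,x)$ by $x^+$ gives $T$ times the long-run optimum at energy rate $B/T$. At $B=\beta_jT$, the hard budget adds $d_j\sigma_j\sqrt{T/2\pi}+O(1)$ to this value.

We first record the one-step inequalities that the proof uses. Given functions $h_1,\dots,h_{m+1}$ and $w_1,\dots,w_m$ of the state, put $u_j=(h_{j+1}-h_j)/d_j$ and
$$\Gamma_j=c+\lambda_je-g_j+Ph_j-h_j,\qquad v_j=P(u_j^2)-(Pu_j)^2,\qquad \tilde v_j=v_j+Pw_j-w_j.$$
A *$\kappa$-certificate* consists of such functions, together with numbers $\beta_j,\lambda_j,g_j,\sigma_j$ that are ordered as above and satisfy (1), for which the following hold.

- **(C1)** $\Gamma_j\ge0$.
- **(C2)** If $\sigma_j>0$, then $v_j\le\kappa\sigma_j^2$, $|w_j|\le\kappa\sigma_j^2$ and $\tilde v_j\ge\sigma_j^2-\kappa(\Gamma_j+\Gamma_{j+1})$. If $\sigma_j=0$, then $w_j=0$.
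- **(C3)** $\kappa\ge1$ bounds $m$, $|c|$, $e$, $|g_j|$, $|h_j|$, $\lambda_j$, $\beta_j$, $\sigma_j$, $1/d_j$ and $1/(\beta_j-\beta_{j-1})$.

The *tight* state-action pairs are
$$\mathcal T_0=\{\Gamma_1=0\},\qquad \mathcal T_j=\{\Gamma_j=\Gamma_{j+1}=0,\ \tilde v_j=\sigma_j^2\}\quad(1\le j\le m).$$

**Lemma 1.** *The numbers defined from $g$ extend to a $\kappa$-certificate for some $\kappa$, such that every efficient policy $\pi$ at corner $j$ has $(s,\pi(s))\in\mathcal T_j$ for all $s\in\mathcal R_\pi$.*

*Proof.* In a finite MDP where every policy has one recurrent class, the average-cost Bellman equation has a solution, and its gain is the least average cost over $\Pi$ [10, Ch. 8]. Let $h_j$ be a solution for the cost $c+\lambda_je$. Then (C1) holds.

The stationary mean of $\Gamma_j$ under $\pi$ is $\rho_\pi+\lambda_j\beta_\pi-g_j$. This proves the claim about $\mathcal T_0$. It also shows that $\pi$ is at corner $j\ge1$ exactly when $\Gamma_j+\Gamma_{j+1}$ vanishes on $\mathcal R_\pi$. In that case $e-\beta_j=Pu_j-u_j$ on $\mathcal R_\pi$. Up to bounded terms, the centered energy consumption is therefore a martingale with conditional variances $v_j$. Hence the stationary mean of $v_j$ is $\sigma_\pi^2$.

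Since $\Pi$ is finite, for large $\kappa_0$ the least average of $v_j+\kappa_0(\Gamma_j+\Gamma_{j+1})$ is $\sigma_j^2$, and the efficient policies at corner $j$ attain it. If $\sigma_j>0$, let $w_j$ solve the Bellman equation for this cost. Then $\tilde v_j+\kappa_0(\Gamma_j+\Gamma_{j+1})\ge\sigma_j^2$, with equality on the recurrent classes of those policies. If $\sigma_j=0$, then $v_j$ vanishes on these classes, and we take $w_j=0$. Finally, choose $\kappa$ large. ∎

For any certificate, define
$$\ell_j=\tau g_j-\lambda_jb+h_j(s),\qquad X_j=b-\beta_j\tau+u_j(s).$$
Let $\Delta$ denote the change over one slot. Given the past and the action,
$$\ell_{j+1}-\ell_j=d_jX_j,\qquad c+\mathbb E\Delta\ell_j=\Gamma_j,\qquad \Delta X_j=\frac{\Gamma_{j+1}-\Gamma_j}{d_j}+\xi,\tag{3}$$
where $\xi=u_j(s')-Pu_j(s,a)$ has mean zero and variance $v_j(s,a)$.

The next lemma is a Lindeberg-type comparison. A direct expansion of $\psi$ leaves errors of order $1/\tau$, which sum to $\log T$. We absorb them with a bounded correction.

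**Lemma 2.** *Let $\kappa\ge1$ and $0\le\sigma\le\kappa$. There are functions $\Phi^\pm(r,x,w)$, defined for $r\ge1$ and $|w|\le\kappa\sigma^2$, and a constant $K=K(\kappa)$ with these properties.*

*(a) $|\Phi^\pm(r,x,w)-\psi(r,x)|\le Ke^{-x^2/(Kr)}$.*

*(b) Let $r\ge1+\sigma^2$. Let $\xi,w'$ be random variables with $\mathbb E\xi=0$, $|\xi|\le\kappa$, $\mathbb E\xi^2\le\kappa\sigma^2$ and $|w'|\le\kappa\sigma^2$. Put $\tilde v=\mathbb E\xi^2+\mathbb Ew'-w$. Then*
$$\begin{aligned}\mathbb E\,\Phi^-(r-\sigma^2,x+\xi,w')&\ge\Phi^-(r,x,w)-K\sigma^2r^{-3/2}&&\text{if }\tilde v\ge\sigma^2,\\ \mathbb E\,\Phi^+(r-\sigma^2,x+\xi,w')&\le\Phi^+(r,x,w)+K\sigma^2r^{-3/2}&&\text{if }\tilde v=\sigma^2.\end{aligned}$$

*Proof.* Let $H(r,x)=e^{-\gamma x^2/r}$ with $\gamma=1/(6\kappa)$. For $f\in\{\psi,H\}$, put $\hat f=f+\frac12wf_{xx}$. The derivatives $f_{xxxx}$, $f_{rxx}$ and $f_{rr}$ are $O(r^{-3/2})$ uniformly in $x$, and $r-\sigma^2\ge r/(1+\kappa^2)$. Also, $|\mathbb E\xi^3|$, $\mathbb E\xi^4$ and $|\mathbb Ew'\xi|$ are $O(\sigma^2)$. Taylor's theorem and $\mathbb E\xi=0$ give
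$$\mathbb E\hat f(r-\sigma^2,x+\xi,w')-\hat f(r,x,w)=-\sigma^2f_r+\tfrac12\tilde vf_{xx}+O\big(\sigma^2|f_{xxx}|+\sigma^2r^{-3/2}\big),$$
with all derivatives taken at $(r,x)$.

For $f=\psi$ we have $\psi_r=\frac12\psi_{xx}=(8\pi r)^{-1/2}e^{-x^2/2r}$. The main term is $\frac12(\tilde v-\sigma^2)\psi_{xx}$, and the error is at most $K_0\sigma^2(H/r+r^{-3/2})$.

For $f=H$ the error is $O(\sigma^2r^{-3/2})$. Since $\sigma^2\le\tilde v\le3\kappa\sigma^2$, the main term is
$$-\frac{\gamma\tilde v}{r}H-\frac{\gamma x^2}{r^2}(\sigma^2-2\gamma\tilde v)H\le-\frac{\gamma\sigma^2}{r}H.$$
Thus $\Phi^\pm=\hat\psi\pm(K_0/\gamma)\hat H$ satisfies (b). Part (a) follows from the formulas for $\psi_{xx}$, $H$ and $H_{xx}$. ∎

We always apply the lemma with $r=1+\sigma^2\tau$, and with $\kappa$ enlarged if necessary. The errors then have a bounded sum, because $\sum_{\tau\ge1}\sigma^2(1+\sigma^2\tau)^{-3/2}\le2$.

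**Lemma 3.** *For any $\kappa$-certificate, $\mathrm{OPT}(T,B)\ge J(T,B)-K(\kappa)$.*

*Proof.* If $m=0$, this follows from (3) and (C1). Otherwise, let $\beta_j$ be nearest to $B/T$ among $\beta_1,\dots,\beta_m$. Let $\ell$ and $x$ be the initial values of $\ell_j$ and $X_j$. For $i\ne j$ we have $|B-\beta_iT|\ge T/(2\kappa)$. So (1) and (2) give
$$J(T,B)\le\ell+d_j\psi(\sigma_j^2T,x)+K.$$

Fix a feasible policy. Let $X$ be the final value of $X_j$, and put
$$Y=\frac1{d_j}\sum_t(\Gamma_j+\Gamma_{j+1})(s_t,a_t),\qquad y=x+\sum_t\xi_t.$$
The final energy is nonnegative and $\lambda_j\ge d_j$, so the final value of $-\ell_j$ is at least $d_jX^+-K$. By (3) and the identity $X^+=(X+|X|)/2$,
$$\mathbb E\sum_tc\ \ge\ \ell+\mathbb E\Big[\sum_t\Gamma_j+d_jX^+\Big]-K=\ell+\frac{d_j}2\big(x+\mathbb E[Y+|X|]\big)-K.$$
Also $|X-y|\le Y$, so $Y+|X|\ge\max\{Y,|y|\}$. It remains to prove
$$\mathbb E\max\{Y,|y|\}\ge2\psi(\sigma_j^2T,x)-x-K.\tag{4}$$

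If $\sigma_j=0$, this is Jensen's inequality. Suppose $\sigma_j>0$. A policy may reduce its variance by taking actions that are not tight, so we add the missing variance back. Let $q_t=(\sigma_j^2-\tilde v_j(s_t,a_t))^+$. By (C2) and (C3),
$$q_t\le(1+2\kappa)\sigma_j^2,\qquad\sum_tq_t\le\kappa^2Y.$$
Take fair signs $\epsilon_t$, independent of each other and of the system, and put $y'=y+\sum_t\epsilon_t\sqrt{q_t}$. Conditionally on the trajectory of the system,
$$\mathbb E|y'|\le\sqrt{y^2+\kappa^2Y}\le\max\{Y,|y|\}+\kappa^2/2.$$

The martingale increments $\xi_t+\epsilon_t\sqrt{q_t}$, with $w=w_j(s_t)$ and $w'=w_j(s_{t+1})$, satisfy the hypotheses of Lemma 2(b) with $\tilde v\ge\sigma_j^2$. Summing the inequality for $\Phi^-$, and using Lemma 2(a) and (2), gives $\mathbb E(y')^+\ge\psi(\sigma_j^2T,x)-K$. Since $\mathbb E|y'|=2\mathbb E(y')^+-x$, (4) follows. ∎

Put $\beta_{-1}=-\infty$ and $\beta_{m+1}=\infty$. For $\eta>0$, call a slot *$\eta$-good* if, for some $j$, we have $(s,a)\in\mathcal T_j$ and
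$$\beta_{j-1}+\eta\le b/\tau\le\beta_{j+1}-\eta.\tag{5}$$
Corner $j$ may thus be used almost all the way to either of its neighbors.

**Lemma 4.** *For any $\kappa$-certificate and $\eta>0$, there are a function $U_\tau(s,b)$ and a constant $K=K(\kappa,\eta)$ such that:*

1. *$U_T(s,B)\le J(T,B)+K$ and $U_0\ge-K$;*
2. *$|U_{\tau-1}(s',b-e(a))-U_\tau(s,b)|\le K$ for all $s,s',a$;*
3. *in an $\eta$-good slot, $c+\mathbb E\Delta U\le\delta_\tau$, where $\delta_\tau\ge0$ and $\sum_\tau\delta_\tau\le K$.*

*Consequently, every feasible policy has expected cost at most*
$$J(T,B)+K\big(1+\mathbb E[\text{number of slots that are not }\eta\text{-good}]\big).$$

*Proof.* Let $\Phi_j=\Phi^+(1+\sigma_j^2\tau,X_j,w_j(s))$, where $\Phi^+$ is constructed for $\sigma=\sigma_j$. Put $U=\ell_1+\sum_{j=1}^md_j\Phi_j$. The bound on $U_T$ and property 2 follow from Lemma 2(a) and (2). At $\tau=0$,
$$U\ge\ell_1+\sum_jd_jX_j-K=h_{m+1}(s)-K.$$

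Consider a good slot with index $j$. Before and after the slot, $X_i\ge\eta\tau-K$ for $i<j$, and $X_i\le-\eta\tau+K$ for $i>j$. By Lemma 2(a), (2) and (3), $U$ is within $Ke^{-\tau/K}$ of $\ell_j+d_j\Phi_j$ at both times. For $j=0$, it is within this distance of $\ell_1$, and property 3 follows from $\Gamma_1=0$. For $j\ge1$, tightness gives $c+\mathbb E\Delta\ell_j=0$, $\Delta X_j=\xi$ and $\tilde v_j=\sigma_j^2$. Lemma 2(b) then gives property 3 with
$$\delta_\tau=Ke^{-\tau/K}+K\sum_i\sigma_i^2(1+\sigma_i^2\tau)^{-3/2}.$$
The last claim follows by summing $c+\mathbb E\Delta U$ over the slots. ∎

A *cyclic* policy idles until it first visits $s^\circ$. At each visit, it picks some $\pi\in\Pi$ and follows it for one cycle, idling whenever a transmission is unaffordable. A pick is *$\eta$-correct* if $\pi$ is efficient at a corner $j$ for which (5) holds at the time of the pick.

**Lemma 5.** *A cyclic policy has regret at most $K(1+\mathbb E[\text{number of picks that are not }\eta\text{-correct}])$, where $K$ depends only on the instance and $\eta$. The same bound holds for its expected cost minus $J(T,B)$.*

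*Proof.* Consider a cycle of length $L$ that starts with a correct pick at remaining time $\tau$. Suppose $L\le\tau/K_0$, for a large constant $K_0$. Then (5) holds throughout the cycle with $\eta/2$ in place of $\eta$. No transmission is unaffordable, since $b\ge\eta\tau$ if $j\ge1$, and a policy at corner $0$ idles on its recurrent class. The states lie in $\mathcal R_\pi$, so all these slots are $\eta/2$-good by Lemma 1.

By the geometric tail, cycles with $L>\tau/K_0$ contain at most $\sum_\tau Ke^{-\tau/K}\le K$ slots in expectation. The initial segment and each cycle with an incorrect pick contain at most $K$ slots in expectation. Now apply Lemmas 3 and 4. ∎

We will use one elementary fact about rounding. Suppose the corner rates are at least $\omega$ apart and are estimated to within $\omega/4$.

> **(R)** If $j$ is the candidate corner whose estimated rate is nearest to $b/\tau$, then each inequality in (5) holds with $\eta=\omega/4$, provided that the corresponding neighbor of $j$ is also a candidate.

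Indeed, the midpoint of two neighboring estimates is at least $\omega/4$ from both true rates.

*Proof of Theorem 1.* Lemmas 1 and 3 give the lower bound. For the upper bound, always pick an efficient policy whose rate is nearest to $b/\tau$. Every pick is correct by (R), so Lemma 5 applies. ∎

## 4 Order-Optimal Learning Algorithms

Lemma 5 shows that a learner does not have to track the optimal finite-horizon policy. It only has to identify the efficient policies and estimate their energy rates to constant accuracy.

We use Hoeffding's inequality in its maximal form. If $\bar\mu_k$ is the mean of $k$ independent Bernoulli($\mu$) samples, then
$$\mathbb P\Big(\sup_{k\ge n}|\bar\mu_k-\mu|>x\Big)\le2e^{-2nx^2}.\tag{6}$$
When $B<T$, we put $\varepsilon=1-B/T$ and call the slots $t\le\varepsilon T/2$ the *first phase*. In this phase,
$$b/\tau\le\frac{1-\varepsilon}{1-\varepsilon/2}\le1-\varepsilon/2.\tag{7}$$

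### 4.1 An Algorithm for Multiple Sources Sharing a Battery

A policy $\pi$ is efficient if and only if it passes three tests. Primes refer to other policies in $\Pi$.

1. No policy has $\beta'\le\beta_\pi$ and $\rho'\le\rho_\pi$ with one inequality strict.
2. Whenever $\beta'<\beta_\pi<\beta''$, we have $(\beta''-\beta')\rho_\pi<(\beta''-\beta_\pi)\rho'+(\beta_\pi-\beta')\rho''$.
3. No policy with the same rate and cost has a smaller variance.

The first two tests say that $\pi$ attains $g(\lambda)$ on an interval of positive length. All three depend only on the signs of finitely many functions of $\mu$. These functions are smooth on $(0,1)^{NC}$, because the support of each Markov chain is fixed.

> **Algorithm 1.** In idle slots, send pilots on the links in round-robin order. Estimate each link by $\hat\mu=(\text{successful pilots}+1)/(\text{pilots}+2)$. Run the cyclic policy that makes the following pick in slot $t$.
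>
> 1. Evaluate the three tests at $\hat\mu$, treating every value of modulus at most $t^{-1/4}$ as zero. The candidates are the policies that pass, together with the policy that always idles.
> 2. In the first phase, discard candidates whose estimated rate exceeds $1-\varepsilon/4$.
> 3. Pick a candidate whose estimated rate is nearest to $b/\tau$.

**Theorem 2.** *For every instance with $0<\mu_{ni}<1$ and every $\varepsilon_0>0$, there is a constant $K$ such that Algorithm 1 is feasible and satisfies*
$$R(T,B)\le K\qquad\text{for all }T\ge1\text{ and }0\le B\le(1-\varepsilon_0)T.$$

**Remark 2.** Ties among policies, such as those caused by identical sources, are allowed. The restriction on $B$ supplies idle slots. Some such restriction is to be expected: one source with unit energies and $B=T$ faces the channel selection problem of [6], where regret is logarithmic. The algorithm enumerates $\Pi$, and we make no claim of computational efficiency.

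*Proof of Theorem 2.* Feasibility holds by construction. We first count pilots.

Every transmission uses energy at least one, and $\mathcal R_\pi$ does not depend on $\mu$. So each policy picked in the first phase idles at some state of its recurrent class, however poor the estimates are. Divide this phase into blocks of $M+|\mathcal S|+1$ slots, where $\mathcal S$ is the state space. Given the past, a block contains an idle slot with probability at least $1/K$. Indeed, the system may reach $s^\circ$ and then follow a shortest path to such a state, and an unaffordable transmission also produces an idle slot.

At least $\varepsilon_0(t-1)/2-1$ slots of the first phase precede any slot $t\le T$. By a binomial tail bound, every link has therefore received at least $t/K-1$ pilots before slot $t$, except with probability $Ke^{-t/K}$. Together with (6), this gives
$$\sum_{t\le T}\mathbb P\big(\|\hat\mu_t-\mu\|_\infty>t^{-1/3}\big)\le K.\tag{8}$$

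Now suppose that $\|\hat\mu_t-\mu\|_\infty\le t^{-1/3}$ and $t\ge t_0$, for a large constant $t_0$. A test function that vanishes at $\mu$ has modulus at most $Kt^{-1/3}\le t^{-1/4}$ at $\hat\mu_t$. Any other test function keeps its sign and has modulus above $t^{-1/4}$. Step 1 thus returns exactly the efficient policies. Their rates are estimated to within $\eta=\min\{\omega/4,\varepsilon_0/8\}$, where $\omega$ is the least spacing of the corners.

Let the pick be at corner $j$. Its lower neighbor has not been discarded, so (R) gives the lower inequality in (5). It also gives the upper inequality, unless every efficient policy at corner $j+1$ was discarded. In that case $\beta_{j+1}>1-3\varepsilon/8$, and the upper inequality follows from (7).

Hence the pick is $\eta$-correct. By (8), the expected number of incorrect picks is at most $t_0+K$. Lemma 5 completes the proof. ∎

### 4.2 A Gap-Free Algorithm for a Single Source

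The constant in Theorem 2 depends on how close the instance is to a tie. For the source of [1], this dependence disappears, except in the choice of channel.

Let $N=1$, $\nu_1=1$ and $M\ge3$. Each transmission uses one unit of energy, and $B$ is an integer. The state $s$ is the AoI, and the cost is $F(s)$ for a strictly increasing function $F$. Success probabilities equal to one are now allowed. *Threshold $\theta$* transmits exactly when $s\ge\theta$.

> **Algorithm 2.** If $C=1$, estimate the channel by the success frequency of past transmissions, and send no pilots. If $C\ge2$, use the success frequencies of round-robin pilots sent in idle slots. An unsampled channel has estimate $1$. Let $\hat\mu$ be the largest estimate. In each slot:
>
> 1. If $b/\tau<1/(2M)$, idle.
> 2. Otherwise, choose $\theta\in\{1,\dots,M-1\}$ for which $1/(1+(\theta-1)\hat\mu)$ is nearest to $b/\tau$. If $C\ge2$, exclude $\theta=1$ during the first phase.
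> 3. If $s\ge\theta$, transmit on a channel with the largest estimate. Otherwise idle.

**Theorem 3.** *Fix $M$, $F$ and $\mu_0>0$, and let all success probabilities lie in $[\mu_0,1]$. Algorithm 2 is feasible and has the following guarantees.*

*(i) If $C=1$, then*
$$\sup_{\mu\in[\mu_0,1]}\ \sup_{T,B}\ R(T,B)\le K(M,F,\mu_0).$$

*(ii) If $C\ge2$ and $B\le(1-\varepsilon_0)T$, then*
$$R(T,B)\le K(M,F,\mu_0,\varepsilon_0)\,\min\Big\{\frac{C\log 2C}{\Delta_{\min}},\ C\log2C+\sqrt{CT\log2C}\Big\}.$$
*Here $\Delta_{\min}$ is the least positive gap between the best channel and another channel, or $1$ if all channels are equal.*

**Remark 3.** Learning *when* to transmit costs only a constant, even in the worst case. The order of the thresholds along the tradeoff curve does not depend on $\mu$, and the battery level corrects small errors in their estimated rates.

*Proof of Theorem 3.* A transmission requires $b>0$, hence $b\ge1$, so the algorithm is feasible.

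Let $\mu$ be the largest success probability. A transmission on channel $i$ can be imitated by using the best channel and ignoring a success with probability $1-\mu_i/\mu$. The true age is then at most the imitated age. So $\mathrm{OPT}$ equals its value for the system with only the best channel. We construct a certificate for that system whose $\kappa$ is uniform over $\mu\in[\mu_0,1]$.

*The certificate.* Write $\bar s=\min\{s+1,M\}$, and put
$$G(s)=\mu\sum_{k\ge0}(1-\mu)^kF(\min\{s+k,M\}).$$
Then $G$ is strictly increasing, $G\ge F$, and $G(s)=\mu F(s)+(1-\mu)G(\bar s)$. For $1\le k\le M$, define
$$\lambda(k)=\mu\sum_{i<k}\big(G(k)-F(i)\big),\qquad V_k(s)=\begin{cases}\sum_{i<s}(G(k)-F(i)),&s\le k,\\ \big(\lambda(k)+G(s)-G(k)\big)/\mu,&s\ge k.\end{cases}$$
The function $V_k$ is strictly increasing, and $V_k(1)=0$. Let $\Gamma^{(k)}$ be the gap defined by price $\lambda(k)$, gain $G(k)$ and function $V_k$. Substitution gives
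$$\begin{aligned}s<k:&\quad\Gamma^{(k)}(s,0)=0,&&\Gamma^{(k)}(s,1)=\mu\big(V_k(k)-V_k(s+1)\big),\\ s\ge k:&\quad\Gamma^{(k)}(s,1)=0,&&\Gamma^{(k)}(s,0)=\mu\big(V_k(\bar s)-V_k(k)\big).\end{aligned}\tag{9}$$
All these gaps are nonnegative. With $\beta(\theta)=1/(1+(\theta-1)\mu)$, the recursion for $G$ also gives
$$G(\theta+1)-G(\theta)=\beta(\theta)\big(\lambda(\theta+1)-\lambda(\theta)\big).$$

Take $m=M-1$ and $\beta_j=\beta(M-j)$ for $1\le j\le m$. Let $(\lambda_j,g_j,h_j)=(\lambda(k),G(k),V_k)$ with $k=M+1-j$. Then (1) and (C1) hold, and idling belongs to $\mathcal T_0$ in every state.

Fix $\theta=M-j$ and write $\beta=\beta(\theta)$. By (9), $\Gamma_j+\Gamma_{j+1}$ vanishes exactly on the pairs used by threshold $\theta$. On all other pairs it is bounded below uniformly in $\mu$, by continuity and compactness. Along the threshold policy, $Pu_j-u_j=e-\beta$ and $u_j(1)=0$. The unique solution is
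$$u_j(s)=-\beta\,(\min\{s,\theta\}-1).$$
Put
$$\sigma_j^2=\mu(1-\mu)\beta^3(\theta-1)^2,\qquad w_j=-(\sigma_j^2/\beta)\,u_j.$$
Then $v_j\le(\sigma_j^2/\beta)\,e\le M\sigma_j^2$ and $|w_j|\le M\sigma_j^2$. On the threshold pairs, $v_j=(\sigma_j^2/\beta)\,e$, and so $\tilde v_j=\sigma_j^2$. These pairs thus belong to $\mathcal T_j$ in every state. On the other pairs, $\tilde v_j\ge-2M\sigma_j^2$, and the uniform lower bound on the gaps gives (C2).

Finally, the corner rates are at least $\omega=\mu_0/M^2$ apart, and $d_j\ge\mu_0\min_{s<M}(F(s+1)-F(s))$. Hence (C3) also holds uniformly.

*Good slots.* Since $\beta_1\ge1/M$, every slot handled by step 1 is good. For the other slots, put $\delta=\omega/(4M)$. If $|\hat\mu-\mu|\le\delta$, then all threshold rates are estimated to within $\omega/4$, and (R) shows that the slot is good. The lower inequality for $j=1$ follows from $b/\tau\ge1/(2M)$. When $\theta=1$ is excluded, the upper inequality for $\theta=2$ follows from (7). We may take $\eta=\omega/4$ in part (i), and $\eta=\min\{\omega/4,\varepsilon_0/2\}$ in part (ii).

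*Part (i).* At most $M$ slots reach step 2 between consecutive transmissions, because by then the age has reached every threshold. By (6), the expected number of slots that are not good is at most $M\sum_{n\ge0}2e^{-2n\delta^2}$. Lemmas 3 and 4 give the claim.

*Part (ii).* Let $E_t$ be the largest estimation error in slot $t$. Let $D_t\le2E_t$ be the gap of the channel with the largest estimate. By property 2 of Lemma 4, using this channel instead of the best one changes $\mathbb E\Delta U$ by at most $KD_t$. Therefore
$$R(T,B)\le K\Big(1+\sum_t\mathbb P(E_t>\delta)+\sum_t\mathbb ED_t\Big).$$

In the first phase, every delivery is followed by an idle slot. Any two consecutive slots of that phase thus contain a pilot with conditional probability at least $\mu_0$. Except with probability $Ke^{-t/K}$, each channel has at least $t/(KC)-1$ pilots before slot $t$. For $0<x\le1$, (6) yields
$$\sum_t\mathbb P(E_t>x)\le K+\sum_t\min\{1,KCe^{-tx^2/(KC)}\}\le\frac{KC\log2C}{x^2}.$$
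Integrating this tail bound gives $\sum_t\mathbb E[D_t\mathbf 1\{D_t\ge x\}]\le KC\log(2C)/x$. Taking $x=\Delta_{\min}$ proves the first bound. For the second, add $Tx$ for the smaller gaps and take $x=\min\{1,\sqrt{C\log(2C)/T}\}$. ∎

For comparison, a standard two-point argument shows that part (i) fails for a weighted cost.

**Proposition 1.** *Let $C=1$, $F(s)=s$ and $M\ge3$. Remove the budget, and charge $p=1-2^{1-M}$ per transmission. For all large $T$, every algorithm, even with pilots, has regret at least $\sqrt T/K$ for some $\mu\in[1/4,3/4]$.*

*Proof.* Here $\lambda(2)=1-(1-\mu)^{M-1}$, which equals $p$ at $\mu=1/2$ and has positive derivative there. Let $\mu^\pm=\frac12\pm\frac14T^{-1/2}$.

Between consecutive prices $\lambda(k)$, linear interpolation of $V_k$ and $G(k)$ solves the Bellman equation. Up to $O(1)$, regret is the expected sum of the interpolated gaps (9). At age one, idling has gap at least $T^{-1/2}/K$ under $\mu^+$, and transmitting has such a gap under $\mu^-$. Idling at a larger age has gap at least $1/K$ under both.

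Under either law, with probability tending to one, at least $T/10$ slots are idle or have age one. This is because $T/2$ transmissions produce more than $T/10+1$ deliveries with such probability. Let $\mathcal E$ be the event that the algorithm idles in at least half of the slots with age one. Each slot reveals at most one sample, so the divergence between the two laws is bounded. The Bretagnolle–Huber inequality [9, Thm. 14.2] gives
$$\mathbb P^+(\mathcal E)+\mathbb P^-(\mathcal E^c)\ge\tfrac12e^{-\mathrm{KL}}\ge1/K.$$
Under one of the laws, the gaps therefore sum to at least $\sqrt T/K$ with probability at least $1/K$. ∎

### 4.3 An Algorithm for Separate Batteries

We return to the general model and allow $D$ batteries, for example one per source. Now $e(a)$, $B$, $b$ and $\beta_\pi$ are vectors in $\mathbb R_+^D$, and $\|e(a)\|_1\ge1$ for every transmission. Put $\varepsilon=1-\|B\|_1/T$, so that (7) holds for $\|b/\tau\|_1$.

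Let $y_\pi$ be the stationary state-action distribution of $\pi$. For $\beta\in\mathbb R_+^D$, consider the following program over probability vectors $\alpha$ on $\Pi$:
$$\mathrm{LP}(\beta):\qquad\min\sum_\pi\alpha_\pi\rho_\pi\quad\text{subject to}\quad\sum_\pi\alpha_\pi\beta_\pi\le\beta.$$

> **(U)** For each $\beta$, all optimal solutions give the same distribution $y^*(\beta)=\sum_\pi\alpha_\pi y_\pi$.

> **Algorithm 3.** Use the pilots, estimates and cycles of Algorithm 1. At each pick, find a basic optimal solution $\hat\alpha$ of $\mathrm{LP}(b/\tau)$ for $\hat\mu$, and pick a policy of largest weight. In the first phase, pick the heaviest among the policies that idle at some recurrent state.

**Theorem 4.** *For every instance with $0<\mu_{ni}<1$ that satisfies (U), and every $\varepsilon_0>0$, there is a constant $K$ such that Algorithm 3 is feasible and $R(T,B)\le K$ whenever $\|B\|_1\le(1-\varepsilon_0)T$.*

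**Remark 4.** Condition (U) allows degenerate budgets. As $\beta$ varies, the edges of the feasible polytopes of distributions have finitely many directions. So for fixed $\mu$, (U) holds for all cost functions $c(s,a)$ outside a finite union of hyperplanes. It need not hold for additive or symmetric age costs, and Theorem 4 is less general than Theorem 2 in this respect.

*Proof of Theorem 4.* Feasibility holds by construction.

*Step 1: a relaxation.* Consider a controller that may *draw* any pair $i=(s,a)$ at any time. It pays $c(i)$, and a vector $z=(x,b)$ receives the increment $\zeta_i=(\mathbf 1_{s'}-\mathbf 1_s,\,-e(a))$, where $s'$ is a fresh sample of the next state. At the end it pays
$$p(z)=\Lambda(\|x\|_1+\|b^-\|_1),$$
with $\Lambda$ chosen below. Let $\tilde V_\tau(z)$ be the optimal cost of $\tau$ draws. This function is $\Lambda$-Lipschitz in $\|\cdot\|_1$, so the residual
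$$\mathrm{res}_\tau(z,i)=c(i)+\mathbb E\tilde V_{\tau-1}(z+\zeta_i)-\tilde V_\tau(z)$$
lies in $[0,K]$. A feasible trajectory of the real system, started from $z=(0,B)$, has $x=\mathbf 1_{s_t}-\mathbf 1_{s_1}$ and $b\ge0$. Hence $\tilde V_T(0,B)\le\mathrm{OPT}+2\Lambda$, and telescoping gives
$$R(T,B)\le2\Lambda+\mathbb E\sum_t\mathrm{res}_\tau\big(z_t,(s_t,a_t)\big).\tag{10}$$

*Step 2: reordering.* Fix an optimal relaxed strategy from $(\tau,z)$. We claim that
$$\mathrm{res}_\tau(z,i)\le K\,\mathbb P(\text{this strategy never draws }i).\tag{11}$$
Draw $i$ first and set its outcome aside. Then run the strategy, answering its first request for $i$ with the stored outcome. If it never requests $i$, omit its last draw. The strategy sees outcomes with the correct law. If it requests $i$, our total cost equals its total cost. Otherwise the two differ by at most $K$. This proves (11).

*Step 3: pairs with positive mass are almost optimal.* For a probability vector $y$ on pairs, let
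$$\mathcal L(y,\beta)=\sum_iy_ic(i)+p\Big((0,\beta)+\sum_iy_i\,\mathbb E\zeta_i\Big).$$
The penalty vanishes exactly on the feasible mixtures of the $y_\pi$ [10, Ch. 8], and the idle policy is always feasible. By Hoffman's bound [7], the distance to a nonempty polyhedron is at most a constant times the constraint violation, where the constant depends only on the constraint matrix. For large $\Lambda$, $y^*(\beta)$ is therefore the unique minimizer of $\mathcal L(\cdot,\beta)$ for every $\beta$.

Capping the coordinates of $\beta$ at the largest energy leaves $\mathcal L$ unchanged, so we may take $\beta$ in a compact set. Then $y^*$ is uniformly continuous, and for every $\delta>0$ there is $\chi>0$ such that
$$\mathcal L(y,\beta)\le\min\mathcal L(\cdot,\beta)+\chi\quad\Longrightarrow\quad\|y-y^*(\beta)\|_\infty\le\delta.\tag{12}$$

Let $\|x\|_1\le2$ and $\beta=b/\tau\ge0$. Drawing independently from $y^*(\beta)$ shows that $\tilde V_\tau(z)\le\tau\min\mathcal L(\cdot,\beta)+K\sqrt\tau$. Under the optimal strategy, the accumulated cost plus $\tilde V$ is a martingale with bounded increments. So is the sum of the centered increments $\zeta-\mathbb E\zeta$. Apply Azuma's inequality to both. Except with probability $Ke^{-\tau/K}$, the empirical distribution of the draws satisfies the premise of (12). By (11),
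$$y_i^*(b/\tau)\ge2\delta\quad\Longrightarrow\quad\mathrm{res}_\tau(z,i)\le Ke^{-\tau/K}.\tag{13}$$

*Step 4: the algorithm uses such pairs.* A basic solution has at most $D+1$ positive weights. In the first phase, (7) shows that the policies that idle at a recurrent state have total weight at least $\varepsilon/2$. So the picked policy always has weight at least $\varepsilon_0/(2D+2)$, and the proof of (8) applies unchanged. Choose $\delta$ so that $4\delta$ equals this weight bound times the least positive entry of any $y_\pi$.

Suppose that $\|\hat\mu-\mu\|_\infty\le\delta'$, for a small constant $\delta'$. The zero coordinates of $\beta_\pi$ do not depend on $\mu$, so $\hat\beta_\pi\le(1+K\delta')\beta_\pi$. Divide a true optimal solution by $1+K\delta'$ and give the remaining weight to the idle policy. The result is feasible for the estimated program, whose value is thus at most the true value plus $K\delta'$. It follows that $\sum_\pi\hat\alpha_\pi y_\pi$ satisfies the premise of (12) when $\delta'$ is small. Every recurrent pair $i$ of the picked policy then has $y_i^*(b/\tau)\ge3\delta$.

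Every battery that this policy uses on its recurrent class holds at least $\tau/K$ energy. In a cycle of length at most $\tau/K_0$, with $K_0$ large, none of them runs out, and $y_i^*(b/\tau)$ stays at least $2\delta$. Thus (13) applies throughout the cycle.

As in Lemma 5, the initial segment, the longer cycles and the cycles with inaccurate estimates contain at most $K$ slots in expectation. The theorem follows from (10). ∎

## 5 Conclusion

With capped ages and free pilots, a scheduler on a finite battery can learn its channels at a total cost that does not grow with the horizon. For one shared battery, this holds for any number of sources and at every budget that forces a fixed fraction of idle slots, including the corners of the tradeoff curve. For one always-fresh source and one channel, the guarantee needs no pilots and is uniform over success probabilities bounded away from zero. A price on energy does not allow such a guarantee.

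Three questions remain open. We have not determined the best dependence of the constants on the age cap and the number of sources. Algorithms 1 and 3 work on the joint state space, so efficient versions for many sources would be valuable. Finally, we do not know whether condition (U) can be removed for separate batteries with additive age costs.
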